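# Tight Approximation Ratio of Greedy Task Selection for Meta-Learning with Mutual Information and Particle Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the belief of the meta-parameters limits greedy task selection under the criterion of mutual information between latent task vectors. The existing guarantee subtracts the entropy of this belief from the optimum, and it is vacuous whenever the belief is a finite set of particles. We determine the true guarantee. For every belief $\pi$ on $M\ge2$ particles, the worst-case approximation ratio of the greedy algorithm is, up to universal constants, the reciprocal of the total surprisal $\sum_\theta\log(1/\pi_\theta)$. Equal weights therefore give a ratio of order $1/(M\log M)$, whatever the budget, the number of candidates, and the task likelihoods. With unequal weights, two particles can make the ratio arbitrarily small. The main tool is a new inequality for mixtures of product distributions, which bounds the mutual information across every bipartition by that across the prefixes and singletons of any one ordering.

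## 1 Introduction

A meta-learner with a limited budget must decide which tasks to acquire. Chen *et al.* (2022) represent each candidate task by a latent vector, these vectors being independent given the meta-parameters $\Theta$. They score a set of tasks by the *mutual information between latent task vectors* (MILT) inside and outside the set, and they maximize this score greedily. Their algorithm represents the belief of $\Theta$ by a few particles. Their analysis guarantees a value of $(1-1/e)(\mathrm{OPT}-H(\Theta))$, which suggests that simple meta-parameters make the greedy choice nearly optimal.

For a belief supported on particles, however, the data processing inequality gives $\mathrm{OPT}\le H(\Theta)$, so this bound is never positive. The classical analysis of Nemhauser *et al.* (1978) does not apply either, since MILT is not monotone. This leads to the question answered here: *what does a given particle belief guarantee about greedy task selection, if nothing else is known about the tasks?*

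The answer depends on the sum of the surprisals of the particles, whereas the entropy is their average. The two quantities can move in opposite directions. As the weight of one of two particles tends to zero, the entropy vanishes and the worst-case loss of the greedy algorithm diverges.

This work makes three contributions: (a) We determine the greedy approximation ratio for every particle belief, up to universal constants (Sec. 3); (b) We prove that, in a mixture of product distributions, the prefixes and singletons of any ordering control the mutual information across all bipartitions (Sec. 4.1); (c) We show that two particles suffice for MILT to approximate the cut function of any weighted graph, up to scale (Sec. 4.2).

## 2 Background and Notations

**Definition 1 (Particle model).** *The meta-parameters $\Theta$ take values in $\{1,\dots,M\}$, $M\ge2$, with positive weights $\pi=(\pi_\theta)$. Each task $t$ in a finite set $T$ has a latent vector $Z_t$ with values in a standard Borel space. The $Z_t$ are independent given $\Theta$, and their conditional laws are arbitrary.*

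Any data known before selection are absorbed into $\pi$ and these laws. The criterion is
$$f(A)\triangleq\mathrm{MILT}(A)\triangleq I(Z_A;Z_{T\setminus A}),\qquad Z_A\triangleq(Z_t)_{t\in A}.$$
It is nonnegative and submodular (Krause *et al.*, 2008), hence subadditive. It also satisfies $f(A)=f(T\setminus A)$ and $f(\emptyset)=0$.

**Definition 2 (Total surprisal).** $B\triangleq B(\pi)\triangleq\sum_{\theta=1}^M\log(1/\pi_\theta)$.

This is the negative of the Burg entropy of $\pi$. Jensen's inequality gives $B\ge M\log M$.

**Notations.** Logarithms are natural unless marked otherwise, and $O(\cdot)$ hides universal constants unless a limit is specified. For a belief $q$ on the particles, $P_q$ is the law of the latent vectors when $\Theta\sim q$, and $P\triangleq P_\pi$. Let $D\triangleq\mathrm{diag}(\pi)$, $\varphi(u)\triangleq u\log u-u+1$, and $h(t)\triangleq\min(t^2,|t|)$.

## 3 Greedy Task Selection with a Particle Belief

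**Problem Definition.** Given a budget $1\le k\le|T|/2$, the aim is to approximate $\mathrm{OPT}\triangleq\max_{|A|=k}\mathrm{MILT}(A)$. By symmetry, larger budgets reduce to this range by selecting the complement.

**Algorithm I (Greedy selection; Chen *et al.*, 2022).** *Let $A_0=\emptyset$. For $i=1,\dots,k$, obtain $A_i$ by adding to $A_{i-1}$ a new task of largest marginal gain in MILT.*

**Theorem 1 (Tight guarantee).** *There are universal constants $c,C>0$ such that the following hold for every belief $\pi$.*

*(a) In every particle model with belief $\pi$,*
$$\mathrm{MILT}(A_k)\ge c\,\mathrm{OPT}/B(\pi).$$

*(b) Some particle model with belief $\pi$, and some budget, have $\mathrm{OPT}>0$ and*
$$\max_{i\le k}\mathrm{MILT}(A_i)\le C\,\mathrm{OPT}/B(\pi).$$

Appendices A and C prove the two parts. Part (b) holds for each individual belief, and it shows that stopping early does not help.

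**Corollary 1.** *For $M$ equally weighted particles, the worst-case ratio is of order $1/(M\log M)$. For two particles with weights $p\le1/2$ and $1-p$, it is of order $1/\log(1/p)$.*

With equal weights the ratio is thus of order $e^{-H(\Theta)}/H(\Theta)$. For general weights, neither a bound on the entropy nor a bound on the number of particles ensures any positive ratio. Table 1 compares the available guarantees.

Table 1: Guarantees for maximizing MILT.

| Analysis | Algorithm | Assumption | Guaranteed value |
|---|---|---|---|
| Krause *et al.* (2008) | Algo. I | $\epsilon$-approximate monotonicity | $(1-1/e)(\mathrm{OPT}-k\epsilon)$ |
| Chen *et al.* (2022) | Algo. I | conditional independence | $(1-1/e)(\mathrm{OPT}-H(\Theta))\le0$ |
| Wan *et al.* (2024) | Algo. I with deletions | at most $k$ tasks returned | $0.432\,\mathrm{OPT}$ |
| Theorem 1 | Algo. I | particle model | $c\,\mathrm{OPT}/B(\pi)$, tight for every $\pi$ |

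## 4 Information Structure of a Particle Model

### 4.1 From Prefixes to Arbitrary Subsets

Algo. I can fail only if some subset of its selection is worth much more than every prefix of that selection. The next result limits this gap for any ordering.

**Theorem 2 (Ordering inequality).** *Order the tasks of a particle model arbitrarily, and let $w$ be the largest MILT of a prefix or a single task. Then every $S\subseteq T$ satisfies*
$$\mathrm{MILT}(S)=O(B(\pi)\,w).$$

The proof (Appendix B) splits a set of large value into many pairs of variables. Each pair is internally dependent but nearly independent of the rest, and we show that there is room for only $O(B)$ such pairs. Pairs with moderate likelihood ratios are counted by a sensitivity bound for the Huber-type loss $h$. Pairs with large likelihood ratios are counted once at each of many scales, so that no logarithmic factor is lost. Both counts use a log-determinant that starts near $\log\det D^2=-2B$.

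### 4.2 Rare Signals

A particle of weight $p$ can support on the order of $\log(1/p)$ dependent pairs that barely interfere. Two rare signals of strengths $\lambda$ and $\lambda'$ carry mutual information proportional to $\varphi(1+\lambda\lambda')$. This is quadratic for small $\lambda\lambda'$ and almost linear for large $\lambda\lambda'$. If each signal has a rate proportional to its strength to the power $-3/2$, then only signals of nearly reciprocal strengths interact. This mechanism gives Theorem 1b and also the following result (Appendix C.1).

**Proposition 1 (Two particles realize every cut function).** *For every nonnegatively weighted graph on $T$ and every $\gamma>0$, there are a model with $M=2$ and a number $c>0$ such that $|c\,\mathrm{MILT}(A)-\mathrm{cut}(A)|\le\gamma$ for all $A\subseteq T$.*

## 5 Discussion

Our results concern a fixed set of particles and exact evaluation of MILT. The implementation of Chen *et al.* (2022) also moves its particles, and we do not analyze that approximation. The bad instances are worst cases: their budget is exponential in $B^2$ and their information values are small. We have not optimized the constants.

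The dependence on $B$ arises because Algo. I never discards a task. Deleting selected tasks whose contribution has become negative restores a constant ratio (Table 1). The unlearning updates of Chen *et al.* (2022) could therefore serve a second purpose besides saving computation.

## 6 Related Work

Greedy maximization of the mutual information between a set and its complement goes back to Krause *et al.* (2008), who obtain approximate monotonicity from a fine discretization of a Gaussian process. For general symmetric submodular functions, Feldman (2017) attains the ratio $0.432$ by a continuous method. Wan *et al.* (2024) attain it by greedy selection with deletions, and Chen and Kuhnle (2026) recover it through curvature. These three works change the algorithm. To our knowledge, no multiplicative guarantee in terms of the belief alone was known for the unchanged one.

Several of our tools have earlier sources. Random conditioning to remove correlations is due to Montanari (2008) and Raghavendra and Tan (2012). Sensitivities were introduced by Langberg and Schulman (2010). For Huber-type losses, they have been bounded through leverage scores at many scales (Musco *et al.*, 2022; Jambulapati *et al.*, 2024), with bounds that depend on the number of terms or the range of scales. Our Lemma 2 depends on $B$ only, and it uses a log-determinant potential in the manner of Cohen *et al.* (2016).

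The work of Kireeva and Mourrat (2023) is closest to Sec. 4.2. They use rare signals about a fair bit to show that mutual information is not a positive semidefinite kernel on channels. Proposition 1 shows that, for a sufficiently biased bit, this kernel can approximate any graph.

## 7 Conclusion

For every particle belief, the approximation ratio of greedy task selection with MILT is of order $1/B(\pi)$. The guarantee follows from an inequality between prefix cuts and arbitrary cuts of a mixture of product distributions, and rare signals show that it cannot be improved. It remains open to find the corresponding quantity for continuous beliefs with restricted likelihoods.

## References

Chen, Y. and Kuhnle, A. (2026). Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

Chen, Y., Zhang, S., and Low, B. K. H. (2022). Near-optimal task selection for meta-learning with mutual information and online variational Bayesian unlearning. In *Proc. AISTATS*.

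Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. In *Proc. APPROX*.

Feldman, M. (2017). Maximizing symmetric submodular functions. *ACM Trans. Algorithms*, **13**(3).

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. (2024). Sparsifying generalized linear models. In *Proc. STOC*.

Kireeva, A. and Mourrat, J.-C. (2023). Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129.

Krause, A., Singh, A., and Guestrin, C. (2008). Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *JMLR*, **9**, 235–284.

Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. In *Proc. SODA*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, **19**(4).

Musco, C., Musco, C., Woodruff, D. P., and Yasuda, T. (2022). Active linear regression for $\ell_p$ norms and beyond. In *Proc. FOCS*.

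Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Math. Program.*, **14**, 265–294.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*.

Wan, Z., Zhang, J., Sun, X., and Zhang, Z. (2024). Efficient deterministic algorithms for maximizing symmetric submodular functions. arXiv:2406.14278.

## A Proof of Theorem 1a

Continue Algo. I until all tasks are selected. By submodularity, the gains $\Delta_i\triangleq f(A_i)-f(A_{i-1})$ are nonincreasing. Let $g\triangleq\max_{1\le i\le k}f(A_i)$ be attained at $A=A_{i^\star}$. The sequence $f(A_i)$ is concave and ends at $0$, and $k\le|T|/2$. Hence $f(A_k)\ge g/2$.

If $i^\star<k$, then $\Delta_{i^\star+1}\le0$. If $i^\star=k$, then $k\Delta_{k+1}\le g$. For an optimal set $A^\star$, it follows that
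$$\mathrm{OPT}\le f(A^\star\cup A)+f(A\setminus A^\star)\le2g+f(A\setminus A^\star),$$
where the first inequality uses symmetry and subadditivity, as in Wan *et al.* (2024), and the second uses submodularity.

Now list the tasks of $A$ in greedy order, followed by $Z_{T\setminus A}$ as a single task. Every prefix and every single task of this model has value at most $g$. Theorem 2 gives $f(A\setminus A^\star)=O(Bg)$, so $\mathrm{OPT}=O(Bf(A_k))$. □

## B Proof of Theorem 2

### B.1 Preliminaries

Refining finite quantizations of the $Z_t$ preserve conditional independence and make every $f(A)$ converge. We may therefore assume finite alphabets, and we discard outcomes of probability zero.

We use three standard facts. First,
$$(\sqrt u-1)^2\le h(u-1)\le3\varphi(u)\qquad(u\ge0).\tag{1}$$
Second, the Donsker–Varadhan inequality states that $\mathbb E_Qg\le\kappa+\log\mathbb E_Pe^g$, where $\kappa=\mathrm{KL}(Q\|P)$. If $|g|\le1$ and $\mathbb E_Pg^2\le s$, apply it to $\pm g\sqrt{\kappa/(s+\kappa)}$ and use $e^z\le1+z+z^2$ on $[-1,1]$ to get
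$$(\mathbb E_Qg-\mathbb E_Pg)^2\le4\kappa(s+\kappa).\tag{2}$$
Third, let $X,Y$ be independent given $\Theta$, and let $u\triangleq P(X,Y)/(P(X)P(Y))$. Then
$$u\le1/\min\nolimits_\theta\pi_\theta,\qquad\mathbb Eu\le M.\tag{3}$$
The first bound follows from $u=\sum_\theta P(\theta|X)P(\theta|Y)/\pi_\theta$, and the second from data processing for the $\chi^2$-divergence.

**Decomposition into pairs.** By subadditivity we may assume $w>0$. Let $W\triangleq Kw$ for a large universal constant $K\ge6$. If $W>1/(200M)$, then $f(S)\le\log M\le200WB$ and we are done. So assume $W\le1/(200M)$.

Every interval of the ordering has value at most $2w$, since its complement is the union of a prefix and a suffix. Scan the ordering, and close the current interval $T_j$ as soon as $f(S\cap T_j)\ge W-w$. Then $f(S\cap T_j)\le W$. If $m$ intervals are closed, subadditivity gives
$$f(S)\le(m+1)W.\tag{4}$$
Let $X_j\triangleq Z_{T_j\cap S}$, $Y_j\triangleq Z_{T_j\setminus S}$, and $X\triangleq(X_1,\dots,X_m)$. For every run $J$ of consecutive indices,
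$$\tfrac W2\le I(X_j;Y_j)\le W,\qquad I(X_J,Y_J;\text{all other pairs})\le2w,\qquad I(X;Y_J)\le2mW.\tag{5}$$
The first bound holds because $I(X_j;Y_j)\le f(S\cap T_j)\le I(X_j;Y_j)+f(T_j)$. The second is the bound for intervals. The third follows from $f(T_j\setminus S)\le W+2w$ and subadditivity. All three also hold for any subsequence of the pairs, with $m$ its length.

Let $u_j$ be the ratio in (3) for $(X_j,Y_j)$, so that $I(X_j;Y_j)=\sum_{x,y}P(x)P(y)\varphi(u_j(x,y))$. Fix $U\triangleq16^{\ell_0}$ for a large integer $\ell_0$. Call pair $j$ *moderate* if the terms with $u_j<U$ contribute at least $W/4$, and *extreme* otherwise. We will show that there are $O(B)$ pairs of each kind. The universal constants are chosen in the order $\varepsilon,\ell_0,\delta,K$, where $\varepsilon$ and $\delta$ appear below.

**Random conditioning.** For variables $X_1,\dots,X_r$ that are independent given $\Theta$, define
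$$\mathrm{Leak}_j(q)\triangleq\mathrm{KL}\big(P_q(X_j,X_{-j})\,\big\|\,P_q(X_j)\otimes P(X_{-j})\big),$$
where $X_{-j}$ denotes the other variables. Draw $t$ uniformly from $[0,1/100]$, put each index in a set $R$ independently with probability $t$, and draw $x\sim P(X_R)$.

**Lemma 1.** *There is a universal $C_1$ with the following property. If $\mathrm{Leak}_j(q)\le1/100$, then with probability at least $0.9$ we have $j\notin R$, $P_q(x)/P(x)\in[1/2,2]$, and*
$$\mathrm{KL}\big(P_q(X_j|x)\|P_q(X_j)\big)+\sum_{i\notin R,\,i\ne j}\mathrm{KL}\big(P_q(X_i|x)\|P(X_i|x)\big)\le C_1\mathrm{Leak}_j(q).\tag{6}$$

*Proof.* The leak is the sum of $I_{P_q}(X_j;X_{-j})$ and $\kappa\triangleq\mathrm{KL}(P_q(X_{-j})\|P(X_{-j}))$. Since $j\in R$ has probability at most $0.01$, we may work with $R\setminus\{j\}$ in place of $R$.

First draw $x$ from $P_q$ instead of $P$. The first term of (6) then has mean at most $I_{P_q}(X_j;X_{-j})$. By the chain rule, the mean of the sum for fixed $t$ is at most the derivative in $t$ of $\mathbb E_R\mathrm{KL}(P_q(X_R)\|P(X_R))$. This derivative integrates to at most $\kappa$. So the left side of (6) has mean at most $100\,\mathrm{Leak}_j(q)$.

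Now draw $x$ from $P$. Since $\varphi\ge1/7$ outside $[1/2,2]$, the ratio $P_q(x)/P(x)$ leaves this range with probability at most $7\kappa\le0.07$. Inside the range, the change of measure costs a factor of at most $2$. Markov's inequality with $C_1=20000$ completes the proof. □

### B.2 Moderate Pairs

**Lemma 2 (Sensitivity bound).** *Consider finitely many rows $z$ with weights $p_z>0$ and vectors $a_z\in\mathbb R^M$ satisfying $\|Da_z\|_2\le2$. Let $F(v)\triangleq\sum_zp_zh(\langle a_z,v\rangle)$. There are numbers $\sigma_z\ge0$ with $\sum_z\sigma_z=O(B)$ such that*
$$p_zh(\langle a_z,v\rangle)\le3\sigma_zF(v)\qquad\text{whenever }\|v\|_2^2\le2.$$

*Proof.* Let a scale $s$ increase continuously from $0$, with all rows initially active. Define
$$G\triangleq\tfrac14I+\tfrac1s\sum_{z\text{ active}}p_za_za_z^\top,\qquad t_z^2\triangleq a_z^\top G^{-1}a_z,\qquad\tau_z\triangleq p_zt_z^2/s.$$
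Active rows have $\tau_z<1$, so $t_z<1$ for small $s$. Whenever an active row has $t_z\ge1$, remove it, treating one row at a time. Let $\sigma_z$ be the supremum of $\tau_z$ while $z$ is active, including the moment of its removal.

*The inequality.* We claim that $\|v\|_2^2\le2$ and $F(v)\le s/3$ imply $v^\top Gv\le1$ at scale $s$. Removals decrease $G$, so it suffices to check this before any removal at $s$, when all active rows have $t_z\le1$. If the claim fails, shrink $v$ until $v^\top Gv=1$. All active rows then have $|\langle a_z,v\rangle|\le1$, so $1\le1/2+F(v)/s\le5/6$, a contradiction.

Given $v$ with $F(v)>0$, take $s=3F(v)$. If $z$ is active at $s$, then $p_z\langle a_z,v\rangle^2\le p_zt_z^2\le s\sigma_z$. If $z$ was removed at $s'<s$, apply the claim at $s'$ to $(s'/s)v$; this is allowed because $h(\gamma t)\le\gamma h(t)$ for $0\le\gamma\le1$. We get $(s'/s)|\langle a_z,v\rangle|\le t_z\le t_z^2$ at removal, and so $p_z|\langle a_z,v\rangle|\le s\sigma_z$.

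*The sum.* Let $\Sigma\triangleq\sum_{z\text{ active}}p_za_za_z^\top$. Then $\tau_z=p_za_z^\top(sI/4+\Sigma)^{-1}a_z$ is nonincreasing between removals. The sum of the active $\tau_z$ is $\mathrm{tr}(\Sigma(sI/4+\Sigma)^{-1})$, which is at most $M$ and is monotone in $\Sigma$. Removing $z$ therefore raises the other $\tau$'s by at most $\tau_z$ in total. Hence $\sum_z\sigma_z\le M+\sum_{\text{removals}}\tau_z$.

The potential $\log\det(G^{-1}+D^2)$ is nondecreasing and lies in $[-2B,M\log5]$. By the Sherman–Morrison formula, removing $z$ increases $G^{-1}$ by at least $(p_z/s)cc^\top$, where $c=G^{-1}a_z$. Moreover,
$$c^\top(G^{-1}+D^2)^{-1}c\ge\frac{(a_z^\top c)^2}{a_z^\top(G^{-1}+D^2)a_z}\ge\frac{t_z^4}{t_z^2+4}\ge\frac{t_z^2}5,$$
where the first inequality is Cauchy–Schwarz and the last uses $t_z\ge1$. So the potential rises by at least $\log(1+\tau_z/5)\ge\tau_z/6$, and $\sum_{\text{removals}}\tau_z=O(B)$. □

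**Lemma 3.** *There are $O(B)$ moderate pairs.*

*Proof.* Keep only the moderate pairs, and let $m$ be their number. For a value $y$ of $Y_j$, let $q$ be the posterior of $\Theta$ given $y$, and put
$$b(y)\triangleq\sum_{z:\,u_j(z,y)<U}\big(\sqrt{P_q(z)}-\sqrt{P(z)}\big)^2\le2,$$
where $z$ ranges over the values of $X_j$. On $[0,U]$ we have $\varphi(u)\le C_U(\sqrt u-1)^2$ for a constant $C_U$, so $\mathbb Eb\ge W/(4C_U)$. Also, $\mathbb E\,\mathrm{Leak}_j(q)=I(X_j,Y_j;X_{-j})\le2w$ by (5). If $K\ge12C_U/\delta$, some $y$ therefore gives $q_j,b_j$ with
$$\mathrm{Leak}_j(q_j)+w\le\delta b_j.$$

Draw $(R,x)$ as above. Call $j$ *good* if the conclusions of Lemma 1 hold for $q_j$ and $\mathrm{KL}(P(X_j|x)\|P(X_j))\le20w$. By (5) and Markov's inequality, this has probability at least $0.8$. Fix $(R,x)$ with at least $m/2$ good indices.

As rows, take the outcomes $z$ of all $X_i$, $i\notin R$, for which $P(z|x)\ge P(z)/2$. Set $p_z=P(z|x)$ and $a_z(\theta)=P(z|\theta)/P(z|x)$, so that $\|Da_z\|_1\le2$. For good $j$, let $v_j\triangleq P_{q_j}(\Theta|x)-P(\Theta|x)$. Conditional independence gives
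$$\langle a_z,v_j\rangle=P_{q_j}(z|x)/P(z|x)-1.$$

By (1) and (6), the rows of the other variables contribute $O(\delta b_j)$ to $F(v_j)$. The outcomes of $X_j$ that are not rows have $P$-mass $O(w)$, so they contribute $O(U\delta b_j)$ to $b_j$. Conditioning on $x$ moves each of the vectors $\sqrt{P_{q_j}(X_j)}$ and $\sqrt{P(X_j)}$ by $O(\sqrt{\delta b_j})$ in Euclidean norm. For small enough $\delta$, the triangle inequality and (1) show that the rows of $X_j$ contribute at least $b_j/4$ to $F(v_j)$, which is at least half of $F(v_j)$.

By Lemma 2, the $\sigma_z$ of these rows sum to at least $1/6$ for each good $j$. Hence $m=O(B)$. □

### B.3 Extreme Pairs

Keep only the extreme pairs, and let $m$ be their number. We may assume $m\ge200$. For a set $J$ of indices, $\mathrm{Leak}_J$ treats $X_J$ as one variable and the rest of $X$ as the others.

A *witness* consists of a block $J\subseteq\{1,\dots,m\}$, a scale $s$ that is an integer power of $2$, a belief $q$, and an event $\mathcal E$ determined by $X_J$. With $b\triangleq P_q(\mathcal E)$, we require
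$$P(\mathcal E)\le s\le\varepsilon b,\qquad\mathrm{Leak}_J(q)\le\varepsilon b,\qquad\mathrm{KL}(P_q(X)\|P(X))\le8mb.\tag{7}$$
A collection of witnesses is *admissible* if it has at most $m$ members and members of equal scale have disjoint blocks.

**Lemma 4.** *For a small enough universal $\varepsilon$, an admissible collection has $O(B+M\log m)$ members.*

*Proof.* Give each witness the vector $v\triangleq(s/b)(q-\pi)$. Then $\pi+v$ is a belief, and convexity gives
$$\mathrm{KL}(P_{\pi+v}(X)\|P(X))\le8ms.\tag{8}$$
Split the witnesses into $\lceil7\log_2m\rceil$ classes by the residue of $\log_2s$. Distinct scales in a class differ by a factor of at least $m^7$. Fix a class and process its scales in increasing order. Start from $\Gamma=m^{-4}D^2$, and add $vv^\top$ to $\Gamma$ for each processed witness. We show that a scale $s$ with $r$ witnesses multiplies $\det\Gamma$ by at least $(m/64)^{r/4}$.

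*Choice of conditioning.* Apply Lemma 1 to the $r$ variables $X_{J_1},\dots,X_{J_r}$; dropping the other variables does not increase the leaks. For $j\notin R$, define
$$a_j(\theta)\triangleq\frac{P(x|\theta)\,\big(P(\mathcal E_j|\theta)-P(\mathcal E_j|x)\big)}{s\,P(x)}.$$
For every belief $q$,
$$\langle a_j,q\rangle=\frac{P_q(x)}{P(x)}\cdot\frac{P_q(\mathcal E_j|x)-P(\mathcal E_j|x)}s,\tag{9}$$
and in particular $\langle a_j,\pi\rangle=0$. Given $R$, we have $\mathbb E_xP(\mathcal E_j|x)\le s$ and $\mathbb E_x\|Da_j\|_1\le2$.

Let $v'$ belong to an earlier scale. By (9), $s\,\mathbb E_x|\langle a_j,v'\rangle|$ is the mean under $P_{\pi+v'}$ of $g=\pm(1_{\mathcal E_j}-P(\mathcal E_j|x))$, for a suitable sign depending on $x$. This function has $|g|\le1$, $\mathbb E_Pg=0$, and $\mathbb E_Pg^2\le s$. By (8), we may apply (2) with $\kappa\le8s/m^6$, which gives $\mathbb E_x|\langle a_j,v'\rangle|\le8/m^3$.

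Call $j$ *good* if the conclusions of Lemma 1 hold for $q_j$ and
$$P(\mathcal E_j|x)\le10s,\qquad\|Da_j\|_1\le20,\qquad\sum_{\text{earlier }v'}|\langle a_j,v'\rangle|\le80/m^2.$$
By Markov's inequality, this has probability at least $0.6$. Fix $(R,x)$ with $r'\ge r/2$ good indices. Each of them satisfies $a_j^\top\Gamma a_j\le m^{-2}$.

*Growth of the determinant.* Let the matrix $\mathbf A$ have the good $a_j$ as rows, let $\mathbf V$ have the good $v_j$ as columns, and let $\mathbf N\triangleq\mathbf{AV}$. By (9),
$$\mathbf N_{ij}=\frac{P_{q_j}(x)}{P(x)}\cdot\frac{P_{q_j}(\mathcal E_i|x)-P(\mathcal E_i|x)}{b_j}.$$
For small $\varepsilon$, (2), (6), and (7) give $P_{q_j}(\mathcal E_j|x)\ge3b_j/4$ and $P(\mathcal E_j|x)\le b_j/4$. Hence $\mathbf N_{jj}\ge1/4$. They also give
$$\sum_{i\ne j}\mathbf N_{ij}^2\le\frac{16\,C_1\varepsilon b_j(10s+C_1\varepsilon b_j)}{b_j^2}\le\frac1{128}.$$
So the off-diagonal part of $\mathbf N$ has at most $r'/2$ singular values above $1/8$. Consequently, $\mathbf N$ has at least $r'/2$ singular values of at least $1/8$.

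Since $\mathrm{tr}(\mathbf A\Gamma\mathbf A^\top)\le1/m$, we have $\Gamma^{-1}\succeq m\mathbf A^\top\mathbf A$. Therefore
$$\frac{\det(\Gamma+\mathbf{VV}^\top)}{\det\Gamma}=\det(I+\mathbf V^\top\Gamma^{-1}\mathbf V)\ge\det(I+m\mathbf N^\top\mathbf N)\ge(m/64)^{r/4}.$$

*Counting.* The entries of each $v$ lie in $[-1,1]$. By Hadamard's inequality, the total increase of $\log\det\Gamma$ is at most
$$\sum_\theta\log(1+m^5/\pi_\theta^2)\le2B+6M\log m.$$
Each class thus has $O((B+M\log m)/\log m)$ members, and there are $O(\log m)$ classes. □

**Lemma 5.** *For suitable $\ell_0$ and $K$, either $m\le56B$ or there is an admissible collection of at least $m/112$ witnesses.*

*Proof.* Assume $m>56B$.

*Step 1: Levels.* Let $\ell_1\triangleq\lfloor\log_2\min(1/W,1/\min_\theta\pi_\theta)\rfloor\le2B$. A *level* is an integer $\ell\in[\ell_0,\ell_1]$. Define
$$\bar b_j(y)\triangleq\sum_{\text{levels }\ell}P(u_j\ge4^\ell\mid Y_j=y).$$
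We claim that
$$W/14\le\mathbb E\bar b_j\le W.\tag{10}$$
The upper bound follows from $u\log_4u\le\varphi(u)$ for $u\ge4^{\ell_0}$. For the lower bound, an extreme pair has $\mathbb E[\log u_j;\,u_j\ge U]\ge W/4$. Every $u\ge U$ satisfies $u\ge4^\ell$ for at least $(\log u)/3$ integers $\ell\ge\ell_0$. Hence $\sum_{\ell\ge\ell_0}P(u_j\ge4^\ell)\ge W/12$. By (3), the terms with $\ell>\ell_1$ total at most $\frac43MW^2\le W/150$.

*Step 2: Blocks.* Let $e_j(y)\triangleq\lceil\log_2\max(\bar b_j(y),W)\rceil$. Give the triple $(j,y,\ell)$ the *color* $(e_j(y)-\ell)\bmod\ell_1$. For fixed $(j,y)$, different levels have different colors.

Fix a color. Let $\ell(j)$ be the level for which $(j,Y_j,\ell(j))$ has this color, or $\infty$ if there is none. Define
$$\mathcal E_j\triangleq\{u_j\ge4^{\ell(j)}\},\quad b_j\triangleq P(\mathcal E_j|Y_j),\quad s_j\triangleq2^{e_j(Y_j)-\ell(j)},\quad\lambda_j\triangleq\min(1,b_j/W).$$
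Summed over the colors, $P(\mathcal E_j)$ equals $\mathbb E\bar b_j\le W$. For each color, cut the indices into consecutive blocks $J$ with $W\le\sum_{j\in J}P(\mathcal E_j)<2W$, leaving a remainder of mass less than $W$. By (10), the total number $N$ of blocks over all colors satisfies
$$m\ge N\ge m/28-\ell_1/2\ge m/56.$$

*Step 3: One event per block.* Fix a block $J$ and a value $y$ of $Y_J$. Put $\lambda\triangleq\sum_{j\in J}\lambda_j$ and $s(y)\triangleq\max_{j\in J}s_j$. *Keep* $j$ if $\lambda\le2^{\ell(j)}$. Let $\mathcal E(y)$ be the event, determined by $X_J$, that $u_j(X_j,y_j)\ge4^{\ell(j)}$ for some kept $j$.

For a kept $j$ with $b_j>0$, the corresponding event has unconditional probability at most
$$4^{-\ell(j)}b_j\le2^{-\ell(j)}\lambda_js_j\le s(y)\lambda_j/\lambda,$$
where we used $b_j\le\lambda_j2^{e_j}$. If $b_j=0$, that event is empty. Summing gives $P(\mathcal E(y))\le s(y)$.

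Let $b(y)\triangleq P(\mathcal E(y)\mid Y_J=y)$. Let $\mathcal O_j$ be the event that $\sum_{i\in J\setminus\{j\}}\lambda_i>2^{\ell(j)}-1$, or that $\mathcal E_i$ occurs for some other $i\in J$. The events $\mathcal E_j\setminus\mathcal O_j$ are disjoint, and $j$ is kept on each of them. Hence
$$\mathbb Eb\ge W-\sum_{j\in J}P(\mathcal E_j\cap\mathcal O_j).\tag{11}$$

*Step 4: The losses are small.* Fix $j$. Given $Y_j=y_j$, each level $\ell$ determines a color. If $j$ lies in a block of that color, write $\mathcal O_{j,y_j,\ell}$ for the corresponding event $\mathcal O_j$, viewed as an event about the other pairs. Otherwise let it be empty. By Markov's inequality and $W\le2^{-\ell}$, its unconditional probability is at most
$$2/(2^\ell-1)+2W\le6\cdot2^{-\ell}.$$

Let $\ell^\star$ be the largest level for which both $u_j\ge4^\ell$ and $\mathcal O_{j,Y_j,\ell}$ occur, or $0$ if there is none. Summed over the colors, the losses $P(\mathcal E_j\cap\mathcal O_j)$ are at most $\mathbb E\ell^\star$. Apply the Donsker–Varadhan inequality to $(\log2)\ell^\star/2$, comparing the true law with the law under which pair $j$ is independent of the others. By (5) and (10),
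$$\tfrac{\log2}2\,\mathbb E\ell^\star\le2w+\sum_{\text{levels }\ell}2^{\ell/2}\cdot6\cdot2^{-\ell}P(u_j\ge4^\ell)\le2w+6\cdot2^{-\ell_0/2}W.$$

Next, $s(y)\le2^{1-\ell_0}W+\sum_{j\in J}2^{1-\ell(j)}\bar b_j$. Each level occurs in exactly one color, so the sum of $\mathbb Es$ over all blocks is at most $6\cdot2^{-\ell_0}mW$. Thus
$$\sum_{\text{blocks}}\Big(\sum_{j\in J}P(\mathcal E_j\cap\mathcal O_j)+\frac{\mathbb Es}\varepsilon\Big)\le m\Big(6w+18\cdot2^{-\ell_0/2}W+\frac{6\cdot2^{-\ell_0}W}\varepsilon\Big)\le\frac{NW}8$$
once $\ell_0$ and $K$ are large. By (11), at least $N/2$ blocks satisfy $\mathbb E[b-s/\varepsilon]\ge3W/4$.

*Step 5: Witnesses.* In such a block, let $q$ be the posterior of $\Theta$ given $Y_J=y$. Then $b(y)=P_q(\mathcal E(y))$. For $K>4/\varepsilon$, (5) gives
$$\mathbb E\Big[b-\frac s\varepsilon-\frac{\mathrm{Leak}_J(q)}\varepsilon-\frac{\mathrm{KL}(P_q(X)\|P(X))}{8m}\Big]\ge\frac{3W}4-\frac{2w}\varepsilon-\frac W4>0.$$
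Choose a $y$ for which the bracket is positive. Then $b(y)>0$, hence $s(y)>0$, and (7) holds. Since $\log_2s(y)$ is congruent to the color of the block, witnesses of equal scale have disjoint blocks. □

*Proof of Theorem 2.* By Lemmas 4 and 5, the number $m$ of extreme pairs is $O(B+M\log m)$. Write $M\log m=M\log M+M\log(m/M)$ and use $M\log M\le B$ to conclude that $m=O(B)$. Lemma 3 gives the same bound for the moderate pairs, and (4) yields $f(S)=O(Bw)$. □

## C Proofs of Proposition 1 and Theorem 1b

### C.1 Rare Signals

Let particle $M$ be the heaviest. Put $z\triangleq\sqrt{\pi_M}$ if $\pi_M\le1/2$, and $z\triangleq-\sqrt{\pi_M}$ otherwise. For $i<M$, define
$$g_i(\theta)\triangleq\frac{1[\theta=i]}{\sqrt{\pi_i}}-\frac{\sqrt{\pi_i}}{1-z}\quad(\theta<M),\qquad g_i(M)\triangleq\frac{\sqrt{\pi_i}}z.$$
Direct expansion shows that the $g_i$ have mean zero and are orthonormal in $L^2(\pi)$, and that $g_i\ge-4\sqrt{\pi_i}$.

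Fix $\Lambda\ge4$. For each $i<M$ and each integer $\ell\ge1$ with $\Lambda^\ell\le1/(4\sqrt{\pi_i})$, create an *opening signal* $(i,\Lambda^\ell)$ and a *closing signal* $(i,\Lambda^{-\ell})$. Number these couples $e=1,\dots,L$ in lexicographic order of $(i,\ell)$. The particles $i<M$ account for at least half of $B$, so
$$L\ge B/(4\log\Lambda)-2M.\tag{12}$$

A task is specified by a nonnegative vector $d_t$ indexed by signals. Given $\Theta=\theta$, it outputs the signal $(i,\lambda)$ with probability
$$\eta\,d_t(i,\lambda)\,\lambda^{-3/2}(1+\lambda g_i(\theta))\ge0,$$
and otherwise outputs a blank. This is a valid law for small $\eta>0$. Define
$$\psi(x)\triangleq\frac{\varphi(1+x)}{\varphi(2)\,x^{3/2}},\qquad\Psi_{(i,\lambda),(i',\lambda')}\triangleq1[i=i']\,\psi(\lambda\lambda'),\qquad d(A)\triangleq\sum_{t\in A}d_t.$$

**Lemma 6.** *As $\eta\to0$, $\ \mathrm{MILT}(A)/(\varphi(2)\eta^2)\to f_0(A)\triangleq d(A)^\top\Psi\,d(T\setminus A)$.*

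*Proof.* MILT is the mean of $\varphi(u)$ under the product of the laws of $Z_A$ and $Z_{T\setminus A}$. Here $u-1$ is the covariance under $\pi$ of the likelihoods of the two sides, each normalized to mean $1$. These normalized likelihoods are bounded, and that of an entirely blank side is $1+O(\eta)$.

Outcomes with two blank sides therefore contribute $O(\eta^4)$, and those with one blank side contribute $O(\eta^3)$. Outcomes with at least three signals contribute $O(\eta^3)$. In the remaining outcomes, one task $t\in A$ outputs $(i,\lambda)$ and one task $t'\notin A$ outputs $(i',\lambda')$. Such an outcome has weight $(1+o(1))\eta^2d_t(i,\lambda)d_{t'}(i',\lambda')(\lambda\lambda')^{-3/2}$, and $u\to1+1[i=i']\lambda\lambda'$. □

We have $\psi(1)=1$ and $\psi(x)=O(\min(x,1/x)^{1/4})$. Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ has entry $1$ between the two signals of each couple and $0$ elsewhere. A nonzero entry of $\Psi_1$ between couples $e$ and $e'$ equals $\psi(\Lambda^n)$ for some $n\ne0$ with $|n|\ge|e-e'|$. Each $n$ occurs at most once in each row.

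*Proof of Proposition 1.* Let the graph have $L$ edges. Take $M=2$ and $\pi_1=\Lambda^{-2L}/16$, which gives one couple per edge. Give one endpoint of each edge an amount of the opening signal equal to the edge weight, and give the other endpoint amount $1$ of the closing signal. Then $d(A)^\top\Psi_0\,d(T\setminus A)=\mathrm{cut}(A)$, and $\Psi_1\to0$ as $\Lambda\to\infty$. Choose $\Lambda$ large and then $\eta$ small. □

### C.2 Proof of Theorem 1b

Fix a universal $\Lambda$ with
$$\sum_{n\ne0}|n|\,\psi(\Lambda^n)\le1/10.\tag{13}$$
If $B$ is below a universal constant, two copies of $\Theta$ with $k=1$ prove the claim. Otherwise, (12) and $B\ge M\log M$ give $L\ge20$ and $B=O(L)$.

*Step 1: A path of slowly increasing value.* For $\alpha,\beta\in[0,L]$, let $\xi(\alpha,\beta)$ contain amount $\alpha-e+1$ of the $e$-th opening signal and amount $\beta-e+1$ of the $e$-th closing signal, both clipped to $[0,1]$. Let $V(\alpha,\beta)\triangleq\xi^\top\Psi(\mathbf1-\xi)$.

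Suppose that $\beta=0$ or $\alpha\ge\beta+1$. Then $\Psi_0$ contributes exactly $\alpha-\beta$ to $V$, so $V\ge\alpha-\beta$. The gradient of $V$ in $\xi$ is $\Psi(\mathbf1-2\xi)$. By (13), the partial derivatives in this region satisfy
$$\partial_\alpha V\in[0.9,1.1],\qquad\partial_\beta V\in[-1.1,-0.9]$$
wherever they exist.

When $\alpha=\beta+1$, only entries of $\Psi_1$ with $e<\beta+2$ and $e'>\beta$ contribute. By (13), the rows with $e\le\beta$ contribute at most $0.2$, and the at most four remaining rows contribute at most $0.4$. Hence $V(\beta+1,\beta)\le1.6$.

Starting from $(0,0)$, increase $\alpha$ until $V=3$. Then follow the curve $V(\alpha,\beta)=3+\beta/L$ until $\alpha=L$. The estimates above show that this curve stays in the region $\alpha>\beta+1$, and that along it $\alpha$ is an increasing function of $\beta$ with slope at most $2$. It ends with $\beta\ge L-4$, because $\alpha-\beta\le V\le4$.

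Parametrize the whole path by its value $\tau=V\in[0,\tau^\star]$, where $\tau^\star\le4$. Then $\xi(\tau)$ is coordinatewise nondecreasing and is $\mu$-Lipschitz in the $\ell_1$ norm, with $\mu=3L$.

*Step 2: The tasks.* Let $\tau_0=0$ and $\tau_t=\tau_{t-1}+\delta_t$, where
$$\delta_t\triangleq\min\Big\{\frac{e^{-2\mu^2\tau_{t-1}}}{2\mu},\ \tau^\star-\tau_{t-1}\Big\}.$$
This reaches $\tau^\star$ after finitely many steps, and we take their number as the budget $k$. For $t\le k$, task $t$ has $d_t\triangleq\xi(\tau_t)-\xi(\tau_{t-1})$, so $\|d_t\|_1\le\mu\delta_t\le1/2$.

Split $\mathbf1-\xi(\tau^\star)$ equally among further tasks, so many that each has $d^\top\Psi\mathbf1<\min_t\delta_t$. Finally, add $k$ tasks that are always blank. Then $d(T)=\mathbf1$ and $|T|\ge2k$.

*Step 3: The greedy run on $f_0$.* Suppose that tasks $1,\dots,t-1$ have been selected. Task $t$ has gain $\delta_t$. For $t<j\le k$, let $\Delta\triangleq\tau_{j-1}-\tau_{t-1}>0$. The gain of task $j$ is
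$$\delta_j+2d_j^\top\Psi\big(\xi(\tau_{j-1})-\xi(\tau_{t-1})\big)\le\delta_j(1+2\mu^2\Delta)\le\delta_te^{-2\mu^2\Delta}(1+2\mu^2\Delta)<\delta_t,$$
where the first inequality holds because the entries of $\Psi$ are at most $1$. Every other task also has gain less than $\delta_t$. So Algo. I selects $1,\dots,k$ in this order, and all its prefixes have value at most $4$.

*Step 4: The optimum.* Select each of the tasks $1,\dots,k$ independently with probability $1/2$, and add blank tasks to reach size $k$. The expected value of $f_0$ is at least
$$\frac14\Big(\xi(\tau^\star)^\top\Psi\,\xi(\tau^\star)-\sum_{t\le k}d_t^\top\Psi d_t\Big)\ge\frac{2(L-4)-L}4=\frac{L-8}4,$$
where we used $\xi(\tau^\star)^\top\Psi_0\,\xi(\tau^\star)=2\beta$ and $\sum_{t\le k}\|d_t\|_1^2\le L$.

All comparisons in Step 3 are strict and there are finitely many of them. By Lemma 6, Algo. I makes the same choices on MILT when $\eta$ is small enough. Its best prefix then has value $O(\mathrm{OPT}/L)=O(\mathrm{OPT}/B)$. □
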